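# Hidden Quantum Correlations Under Tensor Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between the computational and the information-theoretic conditional min-entropy measures the correlations that a state hides from circuits of bounded size. We determine how this gap can behave when independent states are combined. On any finite range of copy numbers, a function is the gap profile of some states if and only if it is nonnegative and subadditive. Within such a range, a state can therefore hide almost nothing in every even number of copies and arbitrarily much in every odd number. For classical states, and for observers with quantum advice, exactly one further law holds: adding a factor cannot decrease the gap. We also characterize the collections of states from which entanglement can be recovered almost perfectly. For observers without quantum advice, this yields maximal superactivation: an $n$-qubit system, maximally entangled with a polynomially larger one, can have computational min-entropy $n$ for one copy and $-2n$ for two, up to exponentially small errors. The constructions are probabilistic and need no hardness assumption.

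## I. Combining hidden correlations

An experimenter who holds one quantum system can often obtain another. Without limits on computation, an independent system is of no help in recovering the correlations of the first, because the conditional min-entropy is additive [3]. A single copy then determines the behavior of every tensor power.

For an observer with a limited number of gates, the relevant quantity is the computational min-entropy [2]. Yángüez, Avidan, Kochanowski and Hahn [1] derived it from a cone of efficient channels. They proved that it is subadditive, and that it can exceed the ordinary min-entropy by an amount linear in the number of copies. This raises a question about the quantity itself: *how can the hidden correlations depend on the number of copies?* One might expect approximate additivity, or at least that three copies cannot hide much when two copies hide nothing.

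We show that subadditivity is the only constraint, both for copies of one state and for products of different states. With classical side information the gap must also be monotone, and this again exhausts the constraints. The states witnessing these results have exponentially small recovery fidelities. We therefore also ask when an added system can raise the fidelity almost to one, and answer this by a second characterization.

The closest earlier results concern hardness amplification. Bostanci, Qian, Spooner and Yuen [4] proved that success probabilities multiply, up to a negligible additive term, when a three-message game with an efficient challenger is repeated in parallel. Dodis, Jain, Moran and Wichs [5] showed under cryptographic assumptions that such a term is needed. The computational min-entropy is also defined for states that the observer cannot prepare. In this generality we identify every possible behavior, unconditionally.

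Several of our ingredients have precedents. Answering one instance with the question of another is Fortnow's trick against perfect parallel repetition; see [6, Appendix A]. Hard-to-prepare states and swap tests underlie the unconditional commitments of [7, 8], and quantum advice is known to be stronger than classical advice on quantum inputs [9]. Hierarchies in the number of samples are known for uniform distinguishers [10] and for learning unknown states [11], whereas our observer may tailor the circuit to the state. In spirit, our characterization resembles that of the inequalities for Rényi entropies [12].

### A. Gap Profiles

We use the circuit model of [1], in which ancillas in $|0\rangle$ and discarding are free. The gate set is finite, universal and closed under inverses, and it implements the $X$, Hadamard, CNOT and Toffoli gates exactly. Clifford+$T$ is an example. For a state $\rho_{AB}$ and a channel $T:B\to A'$, let

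$$F_T(\rho)=\langle\Omega|(\mathrm{Id}\otimes T)(\rho)|\Omega\rangle ,$$

where $|\Omega\rangle$ is the standard maximally entangled state on $AA'$. Let $F^{(s)}(\rho)$ be the maximum over channels with at most $s$ gates. The computational min-entropy of $A$ given $B$ and the *gap* are

$$H^{(s)}_{\min}(\rho)=-\log\big(d_AF^{(s)}(\rho)\big),\qquad \Gamma^{(s)}(\rho)=H^{(s)}_{\min}(\rho)-H_{\min}(\rho).$$

Here $H_{\min}$ is obtained by allowing all channels. When $A$ is classical, $d_AF_T$ is the probability of guessing it. An observer *with quantum advice* may also use any fixed state of at most $s$ qubits. We allow this only where stated.

For states $\rho_1,\dots,\rho_r$ and $\mathbf k\in\mathbb N^r$, write $\rho^{\mathbf k}=\bigotimes_i\rho_i^{\otimes k_i}$. The observer acts jointly on all $B$ systems. Throughout, $\mathcal K\subset\mathbb N^r$ is a finite, downward closed set containing the unit vectors, and functions on $\mathcal K$ vanish at $\mathbf 0$. The main example is $r=1$ and $\mathcal K=\{0,\dots,K\}$. A function $\gamma$ is *subadditive* if $\gamma(\mathbf j+\mathbf k)\le\gamma(\mathbf j)+\gamma(\mathbf k)$ whenever $\mathbf j+\mathbf k\in\mathcal K$.

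**Definition I.1.** Families $\rho_{1,n},\dots,\rho_{r,n}$ on $\mathrm{poly}(n)$ qubits have *gap profile* $\gamma:\mathcal K\to\mathbb R$ if $\Gamma^{(p(n))}(\rho_n^{\mathbf k})\to\gamma(\mathbf k)$ for every $\mathbf k\in\mathcal K$ and every sufficiently large polynomial $p$.

Our constructions satisfy a stronger condition. Below, the polynomial $p_0$ and the constant $n_0$ depend only on the gate set. States on at most $p_0(n)$ qubits *realize $\gamma$ at scale $n$* if

$$\big|\Gamma^{(s)}(\rho^{\mathbf k})-\gamma(\mathbf k)\big|\le2^{-n}\qquad\text{for all }\mathbf k\in\mathcal K\text{ and }p_0(n)\le s\le2^n .$$

We call $n$ *admissible* if $n\ge\max\{n_0,|\mathcal K|,\max\gamma\}$. Thus both the range of copy numbers and the gaps may grow with $n$.

## II. The laws of the gap

### A. The Fully Quantum Setting

Our first main result identifies all gap profiles.

**Theorem II.1.** *A function $\gamma:\mathcal K\to\mathbb R$ is a gap profile if and only if it is nonnegative and subadditive. In that case it is realized at every admissible scale.*

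The proof is in Sections B and C.1. For example, the function equal to $n$ on odd $k<n$ and to $0$ on even $k<n$ is subadditive. For the corresponding state, a polynomial-size circuit is essentially optimal on two copies. On three copies, even $2^n$ gates fall short by $n$ bits.

The idea is to let $B$ hold random pure states, which act as coins that a bounded observer cannot forge. The state of $A$ rewards certain redistributions of these coins. Conservation of coins forces the observer to divide the copies into groups, and the reward for each kind of group can be chosen freely.

The two entropies can also be prescribed separately.

**Corollary II.2.** *A function $\alpha:\mathcal K\to\mathbb R$ and numbers $\beta_1,\dots,\beta_r$ occur as the limits of $H^{(p(n))}_{\min}(\rho_n^{\mathbf k})$ and $H_{\min}(\rho_{i,n})$, in the sense of Definition I.1, if and only if $\alpha$ is subadditive and $\alpha(\mathbf k)\ge\sum_ik_i\beta_i$.*

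### B. The Classical-Quantum Setting

The same freedom remains when the observer only has to guess a classical value.

**Theorem II.3.** *Every nonnegative subadditive $\gamma$ is realized by classical-quantum states at every admissible scale.*

This is proved in Section C.2 by dense coding.

### C. The Classical Setting

Classical side information can be written into a circuit, so an extra copy supplies nothing that the observer lacked. This gives one more law.

**Theorem II.4.** *The following are equivalent for $\gamma:\mathcal K\to\mathbb R$.*

1. *$\gamma$ is subadditive and nondecreasing in each coordinate.*
2. *$\gamma$ is the gap profile of fully classical states.*
3. *$\gamma$ is the gap profile of some quantum states for observers with quantum advice.*

*In that case, at every admissible scale, the same classical states realize $\gamma$ with and without quantum advice.*

The proof is in Sections B and C.3. In particular, the gap of a classical distribution can be the same for $1,2,\dots,K$ copies. Adding quantum advice to the definition of the entropy therefore restores monotonicity of the gap, but does not restore additivity.

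## III. Superactivation of hidden entanglement

We now turn to the recovery of maximally entangled states with fidelity close to one.

### A. Mixed States

We can prescribe which combinations of systems unlock each state.

**Theorem III.1.** *Let $\mathcal A_1,\dots,\mathcal A_r\subseteq\mathcal K\setminus\{\mathbf 0\}$ be upward closed in $\mathcal K$, and let $n\ge\max\{n_0,|\mathcal K|\}$. There are states $\rho_i$ on at most $p_0(n)$ qubits, with $n$-qubit systems $A$ and $H_{\min}(\rho_i)=-n$, such that*

$$\Big|H^{(s)}_{\min}(\rho^{\mathbf k})-n\sum_{i:\,\mathbf k\notin\mathcal A_i}k_i+n\sum_{i:\,\mathbf k\in\mathcal A_i}k_i\Big|\le2^{-n}$$

*for all $\mathbf k\in\mathcal K$ and $p_0(n)\le s\le2^n$.*

Each factor thus counts as either maximally mixed or maximally entangled. The proof is in Section D.1.

For given families on $\mathrm{poly}(n)$ qubits, call a nonzero $\mathbf k$ *recoverable* if $F^{(p(n))}(\rho_n^{\mathbf k})\to1$ for some polynomial $p$.

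**Theorem III.2.** *A set $\mathcal F\subseteq\mathcal K\setminus\{\mathbf 0\}$ is the set of recoverable vectors of some families if and only if it contains every nonzero $\mathbf k\in\mathcal K$ with the following property: for each $i$ with $k_i>0$, some $\mathbf j\in\mathcal F$ has $\mathbf j\le\mathbf k$ and $j_i>0$.*

For copies of one state, the possible sets are the thresholds $\{k\ge k_0\}$. For $\mathcal K=\{0,1\}^r$, they are the union-closed families. See Section D.2 for the proof.

### B. Pure States

Superactivation persists for pure states.

**Theorem III.3.** *Let $n\ge n_0$ and $1\le k_0<n$. There is a pure state $\psi_{AB}$ on at most $p_0(n)$ qubits, whose $n$-qubit system $A$ is maximally mixed, such that for $p_0(n)\le s\le2^n$,*

$$H^{(s)}_{\min}(\psi^{\otimes k})\ge kn-\log k!-2^{-n}\qquad(k<k_0),$$

$$H^{(s)}_{\min}(\psi^{\otimes k})\le-kn+2^{-n}\qquad(k_0\le k<n).$$

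The proof is in Section D.3. For $k_0=2$, the entropy passes from its largest possible value to its smallest.

The unequal sizes of $A$ and $B$ are necessary. By Lemma B.1, one more copy lowers the entropy by at most the number $n_B$ of qubits in $B$, up to $O(n_B)$ extra gates. A jump from $n$ to $-2n$ thus needs $n_B\ge3n$, and cannot occur for the balanced bipartitions in the separations of [1].

### C. Efficiently Preparable States

As in the efficient constructions of [1], we may fix the observer's budget first and then allow a larger preparation circuit.

**Proposition III.4.** *Fix a polynomial $p\ge p_0$ and restrict the budget to $p_0(n)\le s\le p(n)$. For large $n$, the states in Theorems II.1 and III.1 can be chosen to have preparation circuits of size $\mathrm{poly}(n,p(n))$. The equality $H_{\min}(\rho_i)=-n$ in Theorem III.1 then holds up to $2^{-n}$.*

This is proved in Section E without a hardness assumption. For superactivation, the preparation must exceed the observer's budget. Indeed, if $\sigma$ is prepared by $s'$ gates, then $F^{(s)}(\rho\otimes\sigma)\le F^{(s+s')}(\rho)$.

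## IV. Discussion and open problems

The computational min-entropy of one copy says very little about several copies. A statement that correlations are hidden should therefore specify how many copies, and which other systems, the observer holds.

Several cases remain open. In the non-conditional setting, which defines the computational operator norm of [1], Lemma B.1 shows that gap profiles are subadditive and nondecreasing. We do not know whether all such functions occur. We also do not know the gap profiles of pure states, or of states that the observer can prepare. Our states grow with the prescribed range $\mathcal K$, so further laws may appear when the number of copies far exceeds the size of one copy. Finally, it would be interesting to achieve maximal two-copy superactivation with $n_B=O(n)$.

---

# Supplemental Material

## A. Preliminaries

### A.1 Notation

Logarithms are to base 2, and $\psi=|\psi\rangle\langle\psi|$. We take $n$ large and set

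$$D=2^{n^3},\qquad\delta=2^{-3n^2},\qquad k=|\mathbf k|=\sum_ik_i .$$

Since $|\mathcal K|\le n$, both $r$ and $k$ are less than $n$. A factor $\rho_i$ of $\rho^{\mathbf k}$ has *type* $i$. The *type count* of a collection is the vector recording how often each type occurs. We write $P_x$ for the Pauli operators and use the identity

$$d_A\langle\Omega|X\otimes Y|\Omega\rangle=\operatorname{Tr}[X^{\mathsf T}Y].\tag{A1}$$

A circuit with at most $2^n$ gates, at most $2^n$ advice qubits, and $\mathrm{poly}(n)$ inputs and outputs is described by $O(n2^n)$ bits. Hence there are at most $\exp(4^n)$ such circuits.

### A.2 Concentration and Cloning

Let $\theta$ be a tuple of independent Haar unitaries, each of dimension at least $D$. The distance between tuples is the $\ell_2$-sum of Hilbert–Schmidt distances.

**Lemma A.1.** *Given at most $\exp(8^n)$ real $2^n$-Lipschitz functions of $\theta$, there is a value of $\theta$ at which each lies within $\delta$ of its mean.*

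*Proof.* By [13, Corollary 17], a $\kappa$-Lipschitz function satisfies

$$\Pr[|f-\mathbb Ef|\ge x]\le2\exp\big(-Dx^2/(12\kappa^2)\big).\tag{A2}$$

Take $x=\delta$ and $\kappa=2^n$, and apply the union bound. ∎

Suppose that $|\Psi_\theta\rangle$ is a tensor product of fixed unit vectors and $N$ columns of the unitaries. Telescoping shows that $|\Psi_\theta\rangle$ is $N$-Lipschitz, so its projector is $2N$-Lipschitz in trace norm. We will always have $N=\mathrm{poly}(n)$.

**Lemma A.2** (Werner [14]). *For a Haar-random $|\phi\rangle\in\mathbb C^D$, an integer $u\ge0$ and any fixed channel $\Lambda$,*

$$\mathbb E\operatorname{Tr}\big[\phi^{\otimes(u+1)}\Lambda(\phi^{\otimes u})\big]\le\frac{u+1}{D+u}.$$

*Proof.* Let $\Pi_u$ project onto the symmetric subspace, of dimension $d_u=\binom{D+u-1}{u}$. We have $\phi^{\otimes u}\le\Pi_u$ and $\mathbb E\,\phi^{\otimes(u+1)}=\Pi_{u+1}/d_{u+1}$. The mean is therefore at most $d_u/d_{u+1}$. ∎

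**Lemma A.3** (Tropp [15, Corollary 7.5]). *Let $M$ be a Hermitian $d\times d$ matrix depending on finitely many independent variables. Suppose that any change $\Delta$ of $M$ caused by altering variable $S$ satisfies $\Delta^2\le G_S$, for fixed matrices $G_S\ge0$. Then*

$$\Pr[\|M-\mathbb EM\|\ge x]\le2d\exp\Big(-\frac{x^2}{8\|\sum_SG_S\|}\Big).$$

## B. Necessary Conditions

Part (i) below is the subadditivity of [1]. Part (ii) is a variant of the leakage chain rule of [2].

**Lemma B.1.** *Let $\rho_{A_1B_1}$ and $\sigma_{A_2B_2}$ be states, where $B_2$ has $m$ qubits.*

*(i) With or without advice, $\Gamma^{(s)}\ge0$ and $\Gamma^{(s+s')}(\rho\otimes\sigma)\le\Gamma^{(s)}(\rho)+\Gamma^{(s')}(\sigma)$.*

*(ii) Suppose that $\sigma\le2^{-\beta}\,\mathbb 1\otimes\tau$ for a state $\tau$. If $\tau$ is diagonal, or if quantum advice is allowed, then*

$$H^{(s)}_{\min}(\rho\otimes\sigma)\ge H^{(s+O(m))}_{\min}(\rho)+\beta .$$

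*Proof.* Restricting the channels cannot increase the optimal fidelity, so $\Gamma^{(s)}\ge0$. Running two optimal circuits side by side and using additivity of $H_{\min}$ completes (i).

For (ii), let $T$ have $s$ gates and put $T'(\cdot)=\operatorname{Tr}_{A_2'}T(\cdot\otimes\tau)$. The hypothesis and (A1) give

$$d_{A_1}d_{A_2}F_T(\rho\otimes\sigma)\le2^{-\beta}d_{A_1}F_{T'}(\rho).$$

By linearity, replacing $\tau$ by the best vector in an eigenbasis does not decrease the right side. That vector can be supplied as advice. If $\tau$ is diagonal, it can be prepared with $O(m)$ gates. ∎

By the definition of the min-entropy [3], the operator inequality in (ii) holds with $\beta=H_{\min}(\sigma)$ for some $\tau$. If $B_2$ is classical, dephasing makes $\tau$ diagonal. Hence, for classical $B_2$ or with quantum advice,

$$\Gamma^{(s)}(\rho\otimes\sigma)\ge\Gamma^{(s+O(m))}(\rho).$$

Taking limits proves the necessity statements in Theorems II.1 and II.4. The remark after Theorem III.3 follows from $\sigma\le\mathbb 1\otimes\mathbb 1$, with $\tau$ maximally mixed and $\beta=-m$.

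## C. Realizing Gap Profiles

### C.1 The Fully Quantum Case

*Proof of Theorem II.1.* Let $\gamma$ be nonnegative and subadditive, and let $n$ be admissible.

**The states.** For each nonzero $\mathbf j\in\mathcal K$, form a directed cycle with $|\mathbf j|$ vertices, of which $j_i$ have type $i$. Call the vertices *roles*, and let $\mathcal R$ be the set of all roles, so that $|\mathcal R|<n^2$. Write $a^+$ for the successor of $a$ on its cycle. A role on the cycle of $\mathbf j$ has weight

$$w_a=2^{-\gamma(\mathbf j)/|\mathbf j|}\le1 .$$

Add a symbol $\star$ of weight $w_\star=1$.

For $a\in\mathcal R\cup\{\star\}$, let the coin $|\phi_a\rangle\in\mathbb C^D$ be the first column of an independent Haar unitary. Put $|\Psi\rangle=\bigotimes_{a\in\mathcal R}|\phi_a\rangle$, with one slot for each role. Let $|\Psi_a\rangle$ be the same product with the content of slot $a$ replaced by $|\phi_{a^+}\rangle$, and let $|\Psi_\star\rangle=|\phi_\star\rangle^{\otimes|\mathcal R|}$. Define

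$$W_i=\sum_{a}w_a\,|a\rangle\langle a|\otimes\Psi_a,\qquad\rho_i=\Big(\frac{W_i^{\mathsf T}}{\operatorname{Tr}W_i}\Big)_A\otimes\Psi_B ,$$

where the sum runs over $\star$ and the roles of type $i$.

By (A1), $F_T(\rho^{\mathbf k})$ equals a factor independent of $T$ times

$$f_T=\operatorname{Tr}\big[W^{\mathbf k}\,T(\Psi^{\otimes k})\big]=\sum_{\mathbf a}w_{\mathbf a}\operatorname{Tr}\big[(|\mathbf a\rangle\langle\mathbf a|\otimes\Psi_{\mathbf a})\,T(\Psi^{\otimes k})\big].\tag{C1}$$

Here $\mathbf a$ assigns to each factor either $\star$ or a role of its type, and $w_{\mathbf a}$ and $\Psi_{\mathbf a}$ are the corresponding products. Since $\|W^{\mathbf k}\|=1$, the unrestricted maximum of $f_T$ is $1$. Thus $2^{-\Gamma^{(s)}(\rho^{\mathbf k})}$ is the maximum of $f_T$ over channels with $s$ gates.

**An efficient strategy.** Assign the roles of the cycle of $\mathbf k$ bijectively to the factors, respecting types, and write them in the output. For each role $a$ on this cycle, move the coin in slot $a^+$ of the factor with role $a^+$ into slot $a$ of the factor with role $a$. This cyclic shift produces $\Psi_{\mathbf a}$ exactly. It uses $\mathrm{poly}(n)$ gates and gives $f_T=2^{-\gamma(\mathbf k)}$.

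**The mean for an arbitrary channel.** Fix $T$ independently of the coins, and let $m_a$ count the occurrences of $a$ in $\mathbf a$. Call $\mathbf a$ *balanced* if $m_\star=0$ and $m_a\le m_{a^+}$ for all roles $a$.

If $\mathbf a$ is balanced, then $m_a$ takes a constant value $m_{\mathbf j}$ on the cycle of $\mathbf j$. Counting types gives $\sum_{\mathbf j}m_{\mathbf j}\,\mathbf j=\mathbf k$. All partial sums lie in $\mathcal K$, so subadditivity gives

$$w_{\mathbf a}=2^{-\sum_{\mathbf j}m_{\mathbf j}\gamma(\mathbf j)}\le2^{-\gamma(\mathbf k)} .$$

The projectors in (C1) are mutually orthogonal. The balanced terms therefore sum to at most $2^{-\gamma(\mathbf k)}$.

If $\mathbf a$ is not balanced, some coin occurs more often in $\Psi_{\mathbf a}$ than in $\Psi^{\otimes k}$. When $m_\star>0$, this coin is $\phi_\star$. Otherwise $m_a>m_{a^+}$ for some $a$, and $\phi_{a^+}$ occurs $k-m_{a^+}+m_a>k$ times.

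Let $u\in\{0,k\}$ be the number of input copies of that coin. Condition on the other coins, and discard the whole output except $u+1$ slots in which $\Psi_{\mathbf a}$ has that coin. Lemma A.2 then bounds the mean of the term by $n/D$. There are at most $n^{2n}$ terms, so

$$\mathbb Ef_T\le2^{-\gamma(\mathbf k)}+n^{2n+1}/D\le2^{-\gamma(\mathbf k)}+\delta.\tag{C2}$$

**Fixing the coins.** The operator $W^{\mathbf k}$ is block diagonal, and each block involves at most $n^3$ coins. It is therefore $2n^3$-Lipschitz in operator norm, and $f_T$ is $4n^3$-Lipschitz. Apply Lemma A.1 to all $\mathbf k\in\mathcal K$ and all circuits with at most $2^n$ gates. For the resulting coins and all $p_0(n)\le s\le2^n$,

$$2^{-\gamma(\mathbf k)}\le2^{-\Gamma^{(s)}(\rho^{\mathbf k})}\le2^{-\gamma(\mathbf k)}+2\delta .$$

Since $\gamma(\mathbf k)\le n$, the gap differs from $\gamma(\mathbf k)$ by $O(2^n\delta)\le2^{-n}$. ∎

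*Proof of Corollary II.2.* Necessity follows from Lemma B.1(i). Conversely, realize $\gamma(\mathbf k)=\alpha(\mathbf k)-\sum_ik_i\beta_i$ by states $\rho_i$. Let $\sigma_i$ be a product of EPR pairs and a classical variable without side information, chosen so that $H_{\min}(\sigma_i)=\beta_i-H_{\min}(\rho_i)$. This takes $\mathrm{poly}(n)$ qubits.

The state $\sigma^{\mathbf k}$ has zero gap at a polynomial budget, and its optimal $\tau$ in Lemma B.1(ii) is maximally mixed. By the two parts of that lemma, the states $\rho_i\otimes\sigma_i$ still have gap profile $\gamma$. Their min-entropies are $\beta_i$. ∎

### C.2 The Classical-Quantum Case

*Proof of Theorem II.3.* With $P_x$ acting on $A$, define

$$\tilde\rho=d_A^{-2}\sum_x|x\rangle\langle x|_X\otimes P_x\rho_{AB}P_x^\dagger .$$

The observer holds $AB$ and guesses $X$. This construction commutes with tensor products.

Applying a channel $T$ to $B$ and measuring $AA'$ in the Bell basis succeeds with probability $F_T(\rho)$. Conversely, for a POVM $\{E_x\}$ put $J=d_A^{-1}\sum_xP_x^\dagger E_xP_x$. Then $J\ge0$ and $\operatorname{Tr}_AJ=\mathbb 1_B$. Hence $J=d_A(\mathrm{Id}\otimes T^*)(\Omega)$ for a channel $T$ that depends only on the POVM. The POVM succeeds with probability $d_A^{-1}\operatorname{Tr}[\rho J]=F_T(\rho)$.

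Apply this to the states of Section C.1. The ratio of a POVM's success probability to the unrestricted optimum is $f_T$. The cyclic shift followed by a Bell measurement is efficient and attains $2^{-\gamma(\mathbf k)}$.

For each $\mathbf k$, the POVMs with at most $2^n$ gates give rise to at most $\exp(4^n)$ channels. These channels need not be efficient, but (C2) holds for every channel. Applying Lemma A.1 to this collection finishes the proof as before. ∎

### C.3 The Classical Case

*Proof of Theorem II.4.* It remains to realize a subadditive, nondecreasing $\gamma$.

**The states.** A *list* $S$ is a nonempty tuple of pairs $(i,b)\in[r]\times\mathbb Z_D$ whose type count $\mathbf j(S)$ lies in $\mathcal K$. Choose $g(S)\in\mathbb Z_D$ independently and uniformly for each list. An answer $x=(S,y)$, with $y\in\mathbb Z_D$, is *valid for* $(i,b)$ if $(i,b)$ is an entry of $S$ and

$$y-g(S)\in\big\{0,\dots,\lceil D2^{-\gamma(\mathbf j(S))}\rceil-1\big\}\pmod D .$$

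Let $\rho_i$ be the uniform distribution on pairs $(x,b)$ with $x$ valid for $(i,b)$. The observer sees $b$ and guesses $x$.

Let $i_1,\dots,i_k$ be the types of the factors of $\rho^{\mathbf k}$. Up to a factor independent of the strategy, the guessing probability is the probability $f$ that all $k$ answers are valid when $b_1,\dots,b_k$ are *uniform*. Every $(i,b)$ has a valid answer, so the unrestricted maximum of $f$ is $1$. Thus $2^{-\Gamma^{(s)}(\rho^{\mathbf k})}$ is the maximum of $f$ at budget $s$.

Fix a circuit with at most $2^n$ advice qubits. On input $\mathbf b$, it performs a POVM $\{E^{\mathbf b}_{\mathbf x}\}$ on the advice. The best advice achieves $f=\|M\|$, where

$$M=\mathbb E_{\mathbf b}\sum_{\mathbf x\text{ valid for }\mathbf b}E^{\mathbf b}_{\mathbf x}.$$

**The mean.** Fix distinct $b_1,\dots,b_k$ and answers $(S_l,y_l)$ such that each $S_l$ contains $(i_l,b_l)$. Group together the positions that name the same list. A group with list $S$ and type count $\mathbf m$ has $\mathbf m\le\mathbf j(S)$, because its members give distinct entries of $S$. By monotonicity, its answers are all valid with probability at most $2^{-\gamma(\mathbf m)}+1/D$ over $g$.

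These events are independent for different groups, and the type counts sum to $\mathbf k$. By subadditivity, all answers are valid with probability at most $2^{-\gamma(\mathbf k)}+k/D$. The $b_l$ fail to be distinct with probability at most $\binom k2/D$. Hence

$$\|\mathbb E_gM\|\le2^{-\gamma(\mathbf k)}+n^2/D .$$

In the other direction, consider the circuit that answers $(S,0)$ at every position, with $S=((i_1,b_1),\dots,(i_k,b_k))$. It has $\mathrm{poly}(n)$ gates, uses no advice, and has $\mathbb E_gf\ge2^{-\gamma(\mathbf k)}$.

**Fixing $g$.** For each list $S$, define $C_S=\mathbb E_{\mathbf b}\sum_{\mathbf x}E^{\mathbf b}_{\mathbf x}$, where the sum is over those $\mathbf x$ for which some position $l$ has $S_l=S$ and $(i_l,b_l)\in S$. This operator does not depend on $g$.

The sum is empty unless some $b_l$ occurs in $S$, so $\|C_S\|\le n^2/D$. Each $\mathbf x$ names at most $k$ lists, so $\sum_SC_S\le n\mathbb 1$.

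Altering $g(S)$ changes $M$ by $Y-Z$ with $0\le Y,Z\le C_S$. Therefore

$$(Y-Z)^2\le2Y^2+2Z^2\le(4n^2/D)\,C_S .$$

Lemma A.3 gives

$$\Pr\big[\|M-\mathbb E_gM\|\ge\delta\big]\le2\cdot2^{2^n}\exp\big(-D\delta^2/(32n^3)\big).$$

A union bound over $\mathbf k$ and all circuits leaves a choice of $g$ for which every deviation is below $\delta$. For this choice, $|2^{-\Gamma^{(s)}(\rho^{\mathbf k})}-2^{-\gamma(\mathbf k)}|\le2\delta$ throughout the budget range, with or without advice. Taking logarithms proves the claim. ∎

## D. Superactivation

### D.1 Mixed States

We encrypt a maximally entangled state and store shares of the key in random states. These can be read by comparison with references held in other factors. Two factors that used the same random states could be compared with each other, so we give the factors random names and repeat over many rounds.

*Proof of Theorem III.1.*

**Secret sharing.** Let $\mathcal N=[r]\times[5n^2]$ be a set of *names*, with type given by the first coordinate. A set of names is *$i$-authorized* if its type count dominates a vector in $\mathcal A_i\cup\{(5n^2,\dots,5n^2)\}$.

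A secret in $\mathbb F_{4^n}$ can be shared so that $i$-authorized sets reconstruct it efficiently, while the shares of any other set are independent of it. To do so, treat each of the above vectors $\mathbf j$ independently. Write the secret as a sum of random pieces, one for each type $i'$ with $j_{i'}>0$. Share piece $i'$ among the names of type $i'$ by Shamir's scheme [16] with threshold $j_{i'}$. We pad all shares to a common length of $\mathrm{poly}(n)$ bits.

**The states.** There are $L=8n^2+1$ rounds. Let $\theta$ consist of Haar unitaries $U_{c,u,v,t}$ on $\mathbb C^D$, indexed by a round $c$, two names $u,v$ and a bit position $t$. The state $\rho_i$ is produced as follows. Everything except $A$ belongs to the observer.

1. Choose a uniform key $x\in\{0,1\}^{2n}$ and prepare $(\mathbb 1\otimes P_x)|\Omega\rangle_{AB_0}$.
2. Share $x$ as $x_1,\dots,x_L$ by Shamir's scheme with threshold $(L+1)/2$.
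3. Share each $x_c$ independently as $(x_{c,v})_{v\in\mathcal N}$, using the scheme for type $i$. Let $x_{c,v,t}$ be bit $t$ of $x_{c,v}$.
4. For each round $c$, choose and output a uniform name $u_c$ of type $i$.
5. For all $c,v,t$, output the *lock* $(U_{c,u_c,v,t}|x_{c,v,t}\rangle)^{\otimes4n^2}$ and the *reference* $(U_{c,v,u_c,t}|0\rangle)^{\otimes4n^2}$.

The two values of a lock are orthogonal. An unrestricted observer can thus read all shares and undo $P_x$, which gives $H_{\min}(\rho_i)=-n$.

In $\rho^{\mathbf k}$, call a round *good* if the $k$ factors have distinct names in it. The rounds are independent, and each is good with probability at least $9/10$. By Hoeffding's inequality, a majority are good except with probability $e^{-0.32L}\le\delta$. In a good round, the names that are present have type count $\mathbf k$. They are $i$-authorized exactly when $\mathbf k\in\mathcal A_i$.

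Call a factor of type $i$ *hidden* if $\mathbf k\notin\mathcal A_i$, and let $h$ be the number of hidden factors.

**An efficient strategy.** In a good round, consider a factor named $u$ and a present name $v$. The factor named $v$ holds the reference made from $U_{c,u,v,t}$. Perform $4n^2$ swap tests between this reference and the matching lock, and report $0$ if all accept. This reads the bit with error at most $2^{-4n^2}$. No reference is needed twice, and the total error over all bits is at most $\delta$.

For each factor that is not hidden, reconstruct $x_c$ in the good rounds, then reconstruct $x$, undo $P_x$ and output $B_0$. For each hidden factor, output $|0\rangle$, which has fidelity $4^{-n}$. This uses $\mathrm{poly}(n)$ gates and, for every $\theta$, gives

$$F_T(\rho^{\mathbf k})\ge(1-2\delta)\,4^{-nh}.\tag{D1}$$

**The mean for an arbitrary channel.** Condition on names for which a majority of rounds are good. Suppose that $c$ is good, $u$ is present and $v$ is absent. Then $U_{c,u,v,t}$ occurs in exactly one lock and in no reference. Averaging over it turns that lock into a fixed state, whatever bit it stores.

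After averaging, the locks therefore depend only on the shares $x_{c,v}$ for which $c$ is bad or $v$ is present. For a hidden factor, these shares are independent of its key. Those from good rounds belong to unauthorized sets, and those from bad rounds depend only on a minority of the $x_c$.

Different factors use independent randomness. Averaging over the hidden keys thus leaves the systems $AB_0$ of the hidden factors maximally mixed and in product with everything else. By (A1), any channel then has fidelity at most $4^{-nh}$. Removing the conditioning gives

$$\mathbb E_\theta F_T(\rho^{\mathbf k})\le4^{-nh}+\delta\qquad\text{for every fixed channel }T.\tag{D2}$$

**Fixing $\theta$.** The state $\rho^{\mathbf k}$ is a mixture, with fixed weights, of the product vectors described in Section A.2. Hence $F_T(\rho^{\mathbf k})$ is $\mathrm{poly}(n)$-Lipschitz. Lemma A.1 gives a value of $\theta$ with $F^{(2^n)}(\rho^{\mathbf k})\le4^{-nh}+2\delta$ for all $\mathbf k$.

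Combining this with (D1) and $4^{-nh}\ge2^{-2n^2}$, we obtain

$$H^{(s)}_{\min}(\rho^{\mathbf k})=nh-n(k-h)+O(2^{-n^2}).\qquad∎$$

### D.2 Recoverable Collections

The next lemma uses the swap construction familiar from self-testing.

**Lemma D.1.** *Consider a product of $k$ states whose $A$ systems have $m$ qubits in total. Suppose that every factor belongs to a subproduct with $F^{(s)}\ge1-\varepsilon$. Then the whole product has $F^{(2ks+O(m))}\ge1-4k^2\varepsilon$.*

*Proof.* For each factor $l$, let $V_l$ be a unitary circuit recovering a subproduct that contains $l$, and let $A_l'$ be its output for that factor. Prepare fresh maximally entangled pairs $E_lE_l'$, with $E_l\cong A_l$. Let $|\Xi\rangle$ purify the entire initial state, including these pairs and all ancillas. Put

$$O_l=V_l^\dagger\,\mathrm{SWAP}_{A_l'E_l'}\,V_l,\qquad S_l=\mathrm{SWAP}_{A_lE_l}.$$

The two swaps agree on $|\Omega\rangle_{A_lA_l'}|\Omega\rangle_{E_lE_l'}$. The component of $V_l|\Xi\rangle$ orthogonal to this state has norm at most $\sqrt\varepsilon$. Since $V_l$ commutes with $S_l$, we get $\|(O_l-S_l)|\Xi\rangle\|\le2\sqrt\varepsilon$.

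Every $S_l$ commutes with every $O_{l'}$, so telescoping gives

$$\big\|O_k\cdots O_1|\Xi\rangle-S_1\cdots S_k|\Xi\rangle\big\|\le2k\sqrt\varepsilon .$$

In the second vector, each pair $A_lE_l'$ is maximally entangled. The observer therefore applies $O_k\cdots O_1$ and outputs $E_1'\cdots E_k'$. ∎

*Proof of Theorem III.2.* Necessity follows from Lemma D.1, since copies of the same type are interchangeable. Conversely, apply Theorem III.1 with

$$\mathcal A_i=\{\mathbf k\in\mathcal K:\ \mathbf j\le\mathbf k\text{ for some }\mathbf j\in\mathcal F\text{ with }j_i>0\}.$$

A nonzero $\mathbf k$ is then recoverable exactly when $\mathbf k\in\mathcal A_i$ for all $i$ with $k_i>0$. By the assumed property, this is equivalent to $\mathbf k\in\mathcal F$. ∎

### D.3 Pure States

*Proof of Theorem III.3.* Take the random state $\rho$ of Section D.1 with $r=1$, $\mathcal K=\{0,\dots,n-1\}$ and $\mathcal A_1=\{k\in\mathcal K:k\ge k_0\}$. Purify it to $|\chi\rangle$ by recording all classical randomness in a register $R$, padded to dimension $D'\ge D$. Give $R$ to the observer and set $|\psi\rangle=(\mathbb 1\otimes V_R)|\chi\rangle$, where $V$ is a further Haar unitary.

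The marginal on $A$ is maximally mixed. For $k\ge k_0$, the observer discards $R$ and uses (D1).

For $k<k_0$, we use the Schur–Weyl form of a random purification; compare [17]. Let $\mathcal V_\lambda$ and $\mathcal Q_\lambda$ be the irreducible representations of $S_k$ and $U(D')$ indexed by a partition $\lambda$ of $k$. The vector $|\chi\rangle^{\otimes k}$ is permutation invariant. Its labels $\lambda$ on $(AB)^k$ and $R^k$ therefore agree, and the two spaces $\mathcal V_\lambda$ carry a maximally entangled state $\Omega_\lambda$. By Schur's lemma, there are operators $X_\lambda\ge0$ with

$$\mathbb E_V\psi^{\otimes k}=\bigoplus_\lambda X_\lambda\otimes\Omega_\lambda\otimes\frac{\mathbb 1}{\dim\mathcal Q_\lambda},\qquad\rho^{\otimes k}=\bigoplus_\lambda X_\lambda\otimes\frac{\mathbb 1}{\dim\mathcal V_\lambda}.$$

The hook-length and hook-content formulas give

$$\frac{\dim\mathcal V_\lambda}{\dim\mathcal Q_\lambda}=\frac{k!}{\prod_{(a,b)\in\lambda}(D'+b-a)}\le\frac{k!}{(D'-k)^k}.$$

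Using $\Omega_\lambda\le\mathbb 1$, we conclude that

$$\mathbb E_V\psi^{\otimes k}\le k!\,(1-k/D')^{-k}\;\rho^{\otimes k}\otimes(\mathbb 1/D')^{\otimes k}.$$

Now apply (D2), with $h=k$, to the channel $T(\cdot\otimes(\mathbb 1/D')^{\otimes k})$. This gives

$$\mathbb E_{\theta,V}F_T(\psi^{\otimes k})\le k!\,(1-k/D')^{-k}(4^{-nk}+\delta).$$

The vector $|\chi\rangle$ is a superposition, with fixed amplitudes and orthogonal labels, of the product vectors of Section A.2. Hence $F_T(\psi^{\otimes k})$ is $\mathrm{poly}(n)$-Lipschitz in $(\theta,V)$. Lemma A.1 yields a choice with

$$F^{(2^n)}(\psi^{\otimes k})\le k!\,4^{-nk}\big(1+O(2^{-n^2})\big)$$

for all $k<k_0$, which is the claimed bound. ∎

## E. The Efficient Setting

*Proof of Proposition III.4.* We replace Lemma A.1 by a moment bound, following [18].

Each function $f$ used in Sections C.1 and D.1 is a polynomial in the entries of $\mathrm{poly}(n)$ unitaries and their conjugates. Its degree is $\mathrm{poly}(n)$, and the moduli of its coefficients sum to at most $2^{\mathrm{poly}(n)}$. Every monomial has equal degree in each unitary and its conjugate. Let $\mu$ be the Haar mean of $f$. Integrating (A2) with $\kappa=2^n$ gives, for $1\le t\le2^n$,

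$$\mathbb E(f-\mu)^{2t}\le2\,t!\,(12\kappa^2/D)^t\le(\delta/4)^{2t}.$$

By [19], random circuits of $\mathrm{poly}(m,t',\log(1/\eta))$ two-qubit gates on $m$ qubits reproduce the Haar mean of every such monomial of degree at most $t'$, up to error $\eta$. Draw each unitary independently from these circuits, with $t'$ and $\log(1/\eta)$ equal to $t$ times sufficiently large polynomials in $n$. The moment above is then at most $2(\delta/4)^{2t}$. Markov's inequality gives

$$\Pr[|f-\mu|>\delta]\le2\cdot16^{-t}.$$

At budget $p(n)$ there are only $2^{\mathrm{poly}(n,p(n))}$ functions to control, so a polynomial $t$ suffices for the union bound. Both proofs then go through, with entropy errors $O(2^{-n^2})$.

The resulting states are prepared by polynomially many two-qubit gates: sample the classical labels, and apply the corresponding circuits or their complex conjugates. The Solovay–Kitaev theorem compiles this preparation into the gate set, with polynomial overhead and trace error $2^{-q(n)}$ for any polynomial $q$.

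For each product $\rho^{\mathbf k}$, the optimal fidelities are at least $d_A^{-2}=2^{-\mathrm{poly}(n)}$, as the maximally mixed output shows. A sufficiently large $q$ therefore changes every entropy by at most $2^{-n^2}$, and the stated bounds follow. ∎
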